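# Learning state preparation circuits throughout a gapped phase in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Kim and Ranard learn a preparation circuit for a state that differs from a product state, or from a topologically ordered model state, by a constant-depth circuit. A general ground state in the same phase differs from the model state by a unitary with tails, and truncating the tails leads to quasi-polynomial cost. We give a polynomial-time algorithm for such ground states in every spatial dimension. It receives only copies of the unique ground state of an unknown gapped finite-range Hamiltonian on $n$ sites. In an invertible phase it reaches trace distance $\epsilon$ from $\widetilde O(n/\epsilon^2)$ copies, which is optimal up to logarithms, and outputs a circuit of polylogarithmic depth. In a two-dimensional topological phase, such as that of a quantum double model on a square, it uses $\widetilde O(n^{3/2}/\epsilon^2)$ copies and outputs a circuit of depth $\widetilde O(\sqrt n)$. The main tool is an error reduction procedure for extending maps, driven by local checks that are learned using the spectral gap.

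## 1 Introduction

A circuit that prepares a many-body ground state is a reusable record of that state. It lets a state produced once in an experiment serve as the input to later computations. One would therefore like to know for which ground states such a circuit can be learned efficiently from copies.

In one dimension, matrix product state tomography provides an answer [6]. In higher dimensions the known algorithms concern shallow circuits. Huang et al. [2] treated constant-depth circuits in two dimensions. Landau and Liu [3], and independently Kim, Kim and Ranard [1], treated all dimensions. Ref. [1] also covers invertible states and constant-depth deformations of two-dimensional topological states. It grows the state by local *extending maps*, a notion developed by Kim, Kitaev and Ranard [5]. Hu et al. [4] carried the method over to mixed states in the trivial phase.

These classes are only a small part of a phase. Two ground states joined by a gapped path are related by a quasi-local unitary [7], which in general has no strict light cone. Tails already appear in the toric code with a weak magnetic field. Ref. [1] leaves this case open and suggests coarse-graining, and Ref. [5] also leaves the approximate setting open. But a small global error calls for a coarse-graining length of at least $\log n$, and the cost of the algorithms in [1,3,4] is exponential in the corresponding volume. In $k\ge2$ dimensions this is quasi-polynomial. Covering arguments give good copy bounds for related classes [9,10], but no efficient algorithm. To our knowledge, no polynomial-time algorithm was known even for the trivial gapped phase in two dimensions.

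We give such an algorithm for both invertible and topological phases. The tails of a gapped ground state are determined by a Hamiltonian with few parameters. So the learner need not describe them, and can generate them by evolving under a learned Hamiltonian.

Section 2 states the results. Section 3 constructs the local checks, and Section 4 uses them to reduce the error of extending maps. Section 5 assembles the algorithm, and Section 6 lists open problems.

## 2 Summary of results

Let $\Lambda=\{1,\dots,L\}^k$ have $n=L^k$ sites, each with $O(1)$ qubits. Distances are in the sup norm. For $X\subseteq\mathbb Z^k$, let $X(r)$ be the set of points within distance $r$ of $X$, and let $X(-r)=\{x:x(r)\subseteq X\}$. A region is intersected with $\Lambda$ whenever it is used as a set of sites.

A function is *fast* if it has the form $Ce^{-cr^\alpha}$ with $c>0$ and $0<\alpha\le1$. A unitary $U$ is *quasi-local* if, for some fast $f$,
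$$\|[UO_xU^\dagger,O'_y]\|\le f(\operatorname{dist}(x,y))$$
for all single-site contractions $O_x,O'_y$. We make two assumptions on the unknown state $\psi$.

**(G)** $\psi$ is the unique ground state of $H=\sum_jh_j^*E_j$, with gap at least $\gamma$. The $E_j$ are the Pauli strings of diameter at most $r_0$, and $|h^*_j|\le1$.

**(P)** $\psi\otimes\phi=U\Psi_0$. Here $U$ is quasi-local, $\Psi_0$ is a reference state, and $\phi$ is a state of $O(1)$ further qubits per site, possibly none.

The learner knows the constants $k,r_0,\gamma,f$ and the number of qubits per site. It does not know $H$, $U$, $\phi$ or $\Psi_0$. By quasi-adiabatic continuation [7], (P) holds whenever the two states are joined by a uniformly gapped path of finite-range Hamiltonians with unique ground states and with bounded terms and derivatives.

Our first result concerns invertible phases. Output circuits are geometrically local and use polylogarithmically many resettable ancillas per site. Running time counts both quantum gates and classical operations.

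**Theorem 1.** *Assume (G) and (P) with $\Psi_0=|0\cdots0\rangle$. There is an algorithm that, with probability at least $0.99$, outputs a circuit preparing $\psi$ to trace distance $\epsilon$. It uses $\widetilde O(n/\epsilon^2)$ copies and time $\widetilde O(n^2/\epsilon^2)$. The circuit has depth $\operatorname{polylog}(n/\epsilon)$.*

For the second result, call $X\subseteq\mathbb Z^k$ a *staircase* if $x\in X$ and $y\le x$ coordinatewise imply $y\in X$. We say that $\Psi_0$ is a *topological reference state* if two conditions hold. First, it is the unique common zero vector of commuting projectors $Q^0_x$ supported on $x(r_0)$. Second, the projectors $P^0_X=\prod_{x\in X}(1-Q_x^0)$ satisfy
$$P^0_{X(r_0)}\,O\,P^0_{X(r_0)}=\langle\Psi_0|O|\Psi_0\rangle\,P^0_{X(r_0)}\tag{1}$$
whenever $X$ is a cube or a staircase and $O$ is supported on $X$.

For cubes, (1) is local topological quantum order [8]. Ref. [5] proposes the version for all topological balls as a criterion for a homogeneous topological phase. Appendix A verifies (1) for the quantum double model of every finite group, including the toric code, in every dimension $k\ge2$.

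**Theorem 2.** *Assume (G) and (P) with a topological reference state. There is an algorithm that, with probability at least $0.99$, outputs a circuit preparing $\psi$ to trace distance $\epsilon$. It uses $\widetilde O(n^{1+1/k}/\epsilon^2)$ copies and time $\widetilde O(n^{2+1/k}/\epsilon^2)$. The circuit has $\widetilde O(n)$ gates and depth $\widetilde O(L)$.*

The table compares these bounds with those of [1], omitting logarithms.

| States | Work | Copies | Time | Depth |
|---|---|---|---|---|
| Invertible, constant-depth $U$ | [1] | $n^2/\epsilon^2$ | $n^3/\epsilon^2$ | constant |
| Gapped, invertible phase | Theorem 1 | $n/\epsilon^2$ | $n^2/\epsilon^2$ | polylog |
| 2D topological, constant-depth $U$ | [1] | $n^2/\epsilon^2$ | $n^3/\epsilon^2$ | $\sqrt n$ |
| Gapped, 2D topological phase | Theorem 2 | $n^{3/2}/\epsilon^2$ | $n^{5/2}/\epsilon^2$ | $\sqrt n$ |

For constant-depth $U$, assumption (G) follows from (P); see the remark after Lemma 3. For quasi-local $U$ it cannot be dropped: (P) alone can force a superpolynomial number of copies. Appendix B proves this, together with the lower bound $\Omega(n/\epsilon^2)$ that matches Theorem 1. Depth $\Omega(\sqrt n)$ is necessary for the two-dimensional toric code [11].

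In some respects [1] remains stronger. It needs only constant-size marginals, whereas we measure single copies with adaptively chosen circuits of polylogarithmic depth. Its depth bounds have no logarithms, and its output is certified without a promise. Its topological states are also defined by extendibility conditions, and we do not claim that all of them satisfy (1).

### 2.1 Approach

We keep the architecture of [1] and grow the state by extending maps. Because of the tails, a map with inverse-polynomial error acts on a region of polylogarithmic diameter, which is too large for tomography. We build it in three steps.

First, we learn local operators that annihilate $\psi$ to high precision. For known $H$, these come from averaging a rough check over the time evolution, as in [12]. For unknown $H$, we show that a candidate Hamiltonian whose average fails exhibits a violated gap inequality. That inequality is linear in the Hamiltonian, so the ellipsoid method applies. Linear constraints have been used in Hamiltonian learning before, through stationarity [13] and through energy–entropy inequalities for Gibbs states [14].

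Second, we combine the checks into tests. These detect excitations, and they also let us postselect on a likely local event deterministically. Amplification of postselected growth steps has a precedent in the preparation of known tensor network states [15].

Third, we compose tiny extending maps, found by brute force, into a large map with constant error. We then postselect on its output passing a test. This reduces the error to the precision of the checks.

### 2.2 Notation and convention

Let $\mathcal F$ be the family of all subsets of $\mathbb Z^k$ in the setting of Theorem 1, and the family of staircases in that of Theorem 2. In the first case take $Q^0_x=1-|0\rangle\langle0|_x$. In both cases (1) holds on $\mathcal F$, and $\mathcal F$ is closed under unions, intersections and $X\mapsto X(\pm r)$.

From now on $f$ denotes a fast function that may change from line to line and depends only on the constants of the problem. In Sections 3 and 4, $\eta$ is a precision below a sufficiently small constant, and $\widetilde O$ hides powers of $\log(1/\eta)$. Copy counts there omit a factor $O(\log(n/\eta))$, which makes all estimates hold together with probability $0.99$. We write $\langle O\rangle=\langle\psi|O|\psi\rangle$, and $\psi_X$ for a marginal. We ignore the rounding of lengths.

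We use three standard tools.

- **Localization.** Twirling an operator over the Paulis on a set of qubits removes its support there. The change in norm is at most the sum, over those qubits, of its largest commutator with a one-qubit Pauli. Hence conjugation by $U$ or $U^\dagger$ takes a contraction on $Y$ to within $|Y|f(r)$ of a contraction on $Y(r)$. The operator may also act on spectator registers.
- **Lieb–Robinson bound [16].** Suppose a Hamiltonian has $O(1)$ bounded terms per site, each of diameter at most $a$. After time $t$, a contraction on $Y$ is within $\operatorname{poly}(a)|Y|e^{\operatorname{poly}(a)|t|-\Omega(r/a)}$ of a contraction on $Y(r)$.
- **Block encodings [17].** Call an operator *cheap* if it has a block encoding with $\widetilde O(1)$ gates, normalization $\widetilde O(1)$ and error $\widetilde O(\eta^2)$. Sums of $\widetilde O(1)$ cheap operators and products of two are cheap. If $G$ is cheap and Hermitian and $|t|=\widetilde O(1)$, then $e^{itG}$ is cheap with normalization one. If $A$ has normalization one and the real polynomial $z\,\Pi(z^2)$ is bounded by one on $[-1,1]$, then $A\,\Pi(A^\dagger A)$ is block encoded with $O(\deg\Pi)$ calls. Encoding errors are smaller than every error tracked below, and we omit them.

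To count excitations, define
$$Q_x=UQ_x^0U^\dagger,\qquad P_X=UP_X^0U^\dagger,\qquad b_x=\langle\phi|Q_x|\phi\rangle^{1/2},\qquad p_X=\langle\phi|P_X|\phi\rangle .$$
The last two act on the system only. All four are used only in the analysis. Let $\Phi$ denote a vector of norm at most one on the system and arbitrary extra registers, and put $u_x(\Phi)=\|b_x\Phi\|=\|Q_x(\Phi\otimes\phi)\|$.

**Lemma 3.**

1. *$b_x\psi=0$, and $b_x$ is within $f(r)$ of a contraction on $x(r)$. Hence $u_x(O\psi)\le f(r)$ for any contraction $O$ supported outside $x(r)$.*
2. *$\|(1-p_X)\Phi\|\le\|(1-P_X)(\Phi\otimes\phi)\|\le\big(\sum_{x\in X}u_x(\Phi)^2\big)^{1/2}$, and $p_\Lambda=|\psi\rangle\langle\psi|$.*
3. *Let $X$ be a cube or a member of $\mathcal F$, let $O$ be a system contraction on $Y\subseteq X$, and let $Z\supseteq X(r)$. Then*
$$\|P_ZOP_Z-\langle O\rangle P_Z\|\le|Y|f(r),\qquad \|Op_Z\|\le\|OP_Z\|\le\|O\psi\|+|Y|f(r).$$

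*Proof.* For part 1, localize $Q_x$ and use $\|\sqrt A-\sqrt B\|\le\|A-B\|^{1/2}$ for positive $A,B$. Part 2 follows from $1-P_X\le\sum_{x\in X}Q_x$ and the uniqueness of $\Psi_0$. For part 3, approximate $U^\dagger OU$ by a contraction $O'$ on $X(r-r_0)$, and apply (1) to $O'$ and to $O'^\dagger O'$. ∎

By part 2, $\sum_xb_x^2$ has unique ground state $\psi$ and gap at least one. For constant-depth $U$ it has finite range, so (G) holds after a constant rescaling.

## 3 Local checks for gapped ground states

In this section we learn operators that nearly annihilate $\psi$ and that detect its excitations. We begin with the measurements that the learner performs.

### 3.1 Estimating covariances

Define
$$\operatorname{Cov}(A,B)=\operatorname{Re}\big(\langle A^\dagger B\rangle-\langle A^\dagger\rangle\langle B\rangle\big),\qquad s(A)=\operatorname{Cov}(A,A)^{1/2}=\|(A-\langle A\rangle)\psi\|.$$
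For cheap $A$, we can estimate $s(A)$ to error $\eta/\operatorname{polylog}(1/\eta)$ from $\widetilde O(\eta^{-2})$ copies. First obtain an estimate $c$ of $\langle A\rangle$ by Hadamard tests. The block encoding of $A-c$ succeeds with probability proportional to $\|(A-c)\psi\|^2$. The square root of an empirical frequency over $N$ trials has error $O(N^{-1/2})$, which gives the claim.

We will need covariances as small as $\eta^2$. Estimating them directly would cost $\eta^{-4}$ copies. We avoid this by adapting the basis, as in infidelity tomography [18].

**Lemma 4.** *Let $B_0,\dots,B_m$ be cheap operators of norm at most $2$. Let $\xi\le1/2$, with $m,1/\xi=\widetilde O(1)$. Put $M_{ij}=\operatorname{Cov}(B_i,B_j)+\eta^2\delta_{ij}$. From $\widetilde O(\eta^{-2})$ copies one can compute $\widehat M$ with $(1-\xi)M\le\widehat M\le(1+\xi)M$.*

*Proof.* Let $M_z$ be $M$ with $\eta$ replaced by $z$. We halve $z$ repeatedly, ending at $\eta$, and maintain a matrix $N$ with $N/8\le M_z\le8N$. Start with $z^2\ge4(m+1)$ and $N=z^2I$.

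Let $\{v_i\}$ be an $N$-orthonormal real basis, and write $B_v=\sum_jv^{(j)}B_j$. Then $s(B_{v_i})\le\sqrt8$ and $\|v_i\|_2\le\sqrt8/\eta$. So $\eta B_{v_i\pm v_j}$ is cheap, and $\widetilde O(\eta^{-2})$ copies give all $s(B_{v_i\pm v_j})$ to error $c\xi/(m+1)$, for a small constant $c$. Polarization gives a matrix $N'$ with $\pm(N'-M_z)\le\xi N/8\le\xi M_z$. This implies $N'/8\le M_{z/2}\le8N'$, so we can continue. The last $N'$ is $\widehat M$. ∎

### 3.2 Learning a filter

Fix a site $x$, a constant $R$, and a known Hermitian contraction $K$ on $x(R)$. Let $\Omega=x(r_1)$, where $r_1$ is a sufficiently large power of $\log(1/\eta)$. Let $E_1,\dots,E_m$ be the strings supported in $\Omega$, and let $h^*\in\mathbb R^m$ be their true coefficients. For a candidate $h\in[-2,2]^m$, put $H_h=\sum_{j\le m}h_jE_j$ and $O(t)=e^{iH_ht}Oe^{-iH_ht}$.

Set $\nu=\gamma/10$. We use a filter of the kind in [7], namely the probability density
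$$F(t)\propto\prod_{j\ge1}\operatorname{sinc}^2\!\big(\nu t/4j^2\big).$$
Its Fourier transform is supported in $[-\nu,\nu]$, so Bernstein's inequality gives $\|F^{(p)}\|_1\le\nu^p$. The bound $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$ shows that $F$ decays as $e^{-\Omega(\sqrt{|t|})}$ in the strip $|\operatorname{Im}t|\le1$. Cauchy's estimate then gives $|F^{(p)}(t)|\le p!\,f(|t|)$. Define
$$A_p=(-\nu)^{-p}\int F^{(p)}(t)K(t)\,dt,\qquad\overline K=A_0 .$$
These are Hermitian contractions on $\Omega$, and integration by parts gives
$$i[H_h,A_p]=\nu A_{p+1}.\tag{2}$$

For $p=O(\log(1/\eta))$, cutting off the integral at $|t|=\widetilde O(1)$ costs at most $\eta^6$. By the Lieb–Robinson bound, $A_p$ is then within $\eta^5$ of an operator on $x(r_1/2)$. Only $\widetilde O(1)$ terms of $H$ cross the boundary of $\Omega$, so
$$\|[H-H_{h^*},A_p]\|\le\eta^4.\tag{3}$$

These $A_p$ are also cheap. The integrand has frequencies at most $\nu+4m$, so by Poisson summation the Riemann sum with step $1/(\nu+4m)$ is exact. Only $\widetilde O(1)$ of its terms matter. Their weights are tabulated once, from the first $\lceil1/\eta\rceil$ factors of $F$.

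For $h=h^*$, the gap makes $\psi$ an almost exact eigenvector of $\overline K$. The next proposition finds some $h$ with this property. It need not be close to $h^*$, which the state may not even determine.

**Proposition 5.** *Let $\mathcal P\subseteq[-2,2]^m$ be a known polytope with $\widetilde O(1)$ facets that contains a ball of constant radius around $h^*$. Using $\widetilde O(\eta^{-2})$ copies of $\psi_\Omega$ and time $\widetilde O(\eta^{-2})$, one can find $h\in\mathcal P$ with $s(\overline K)\le2\eta$.*

*Proof.* We give a separation oracle. If $h\notin\mathcal P$, return a violated facet. Otherwise estimate each $s(A_p)$, for $p\le\log_2(4/\eta)$, by a number $\hat s_p$ with error at most $\eta/10$. Accept $h$ if $\hat s_0\le\eta$.

If $h$ is not accepted, take the least $p$ with $\hat s_{p+1}\le2\hat s_p$. It exists because $\hat s_0>\eta$ and all estimates are below $2$. Put $A=A_p$ and $\beta=s(A)$. Then $\beta\ge0.9\hat s_p\ge0.9\eta$ and $s(A_{p+1})\le2.1\hat s_p\le7\beta/3$. By (2) and the Cauchy–Schwarz inequality,
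$$s([H_h,A])\le\gamma\beta/4,\qquad\operatorname{Cov}(A,[H_h,A])\le\gamma\beta^2/4.\tag{4}$$

Shift $H$ so that $H\psi=0$, and let $\chi=(A-\langle A\rangle)\psi$. Then $\chi\perp\psi$, $\|\chi\|=\beta$ and $[H,A]\psi=H\chi$. The gap and (3) give
$$\operatorname{Cov}(A,[H_{h^*},A])\ge\gamma\beta^2-\eta^4\ge3\gamma\beta^2/4.\tag{5}$$

We also need an upper bound on $\|H\chi\|$. Each commutator with a term of $H$ adds $O(1)$ sites to a support, so $\|H^j\chi\|\le\|\operatorname{ad}_H^j(A)\|\le(C(|\Omega|+j))^j$. Jensen's inequality with $j=\lceil\log_2(2/\eta)\rceil$ gives
$$\|H\chi\|/\beta\le(\|H^j\chi\|/\beta)^{1/j}=\widetilde O(1).$$
Together with (3), this shows $s([H_{h^*},A])=\widetilde O(\beta)$.

Apply Lemma 4 to $B_0=A$ and $B_j=[E_j,A]$, and put $g_j=\widehat M_{0j}$ for $1\le j\le m$. For $y\in\{h,h^*\}$,
$$|g\cdot y-\operatorname{Cov}(A,[H_y,A])|\le\xi(\beta+\eta)\big(s([H_y,A])+\eta\|y\|_2\big)=\xi\,\widetilde O(\beta^2).$$
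Choose $1/\xi=\widetilde O(1)$ so that this is at most $\gamma\beta^2/8$. By (4) and (5), $g\cdot(h^*-h)\ge\gamma\beta^2/4$. Also $\|g\|_2=O(\sqrt m)$. So the half-space $\{y:g\cdot y\ge g\cdot h\}$ contains the ball of radius $\Omega(\eta^2/\sqrt m)$ around $h^*$. We return this half-space.

Every cut keeps a fixed ball of this radius. The ellipsoid method [19] reduces the volume by a factor $e^{-\Omega(1/m)}$ per cut. It therefore reaches an accepted point within $O(m^2\log(m/\eta))=\widetilde O(1)$ steps. ∎

### 3.3 Checks

The filter only guarantees that $\psi$ passes the check. We now choose $K$ so that excited states fail it.

**Proposition 6.** *For some $a=\widetilde O(1)$, one can learn cheap Hermitian contractions $q_x$ supported on $x(a/2)$, for all $x\in\Lambda$, such that $\|q_x\psi\|\le3\eta$ and*
$$u_x(\Phi)\le4\max_{y\in x(a)}\|q_y\Phi\|+13\eta\qquad\text{for all }\Phi.\tag{6}$$
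*This takes $\widetilde O(\eta^{-2})$ copies and time $\widetilde O(n\eta^{-2})$.*

*Proof.* Let $R$ be a large constant, fixed below.

*A rough check.* We look for $0\le K\le1$ on $x(R)$ with
$$\langle K\rangle\ge1-f(R),\qquad\|OK\|\le\|O\psi\|+f(R)\tag{7}$$
for all contractions $O$ on $x(R/4)$. By Lemma 3(3), the localization of $p_{x(R/2)}$ is such an operator. The conditions involve only a constant-size marginal. A constant-precision estimate of it, and a search over nets of $K$ and $O$, find a solution with a slightly larger $f$.

*The polytope.* Let $N_R$ be the number of Pauli strings $\Sigma$ on $x(2R)$. Only $O(1)$ commutators $[E_j,\Sigma]$ are nonzero. Estimate their expectations by numbers $c_{j,\Sigma}$, to a small constant precision. Let $\mathcal P$ consist of those $h\in[-2,2]^m$ with $|\sum_jh_jc_{j,\Sigma}|\le e^{-R}/(2N_R)$ for all $\Sigma$. Since $\langle[H,\Sigma]\rangle=0$, it contains a ball of constant radius around $h^*$.

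Every $h\in\mathcal P$ satisfies $|\langle[H_h,O]\rangle|\le e^{-R}\|O\|$ for $O$ on $x(2R)$. Now let $O$ be a contraction on $x(R)$, and let $|t|\le\sqrt R$. By the Lieb–Robinson bound, $O(t)$ is a contraction on $x(2R)$ plus terms on $x(r)$, $r>2R$, of norm at most $f(r)$. Integrating the time derivative gives
$$|\langle O(t)\rangle-\langle O\rangle|\le f(R).\tag{8}$$

*The check.* Apply Proposition 5. By (7), (8) and the decay of $F$, we have $\langle\overline K\rangle\ge1-f(R)$. Estimate this number to error $\eta$ by some $\lambda\in[1/2,1]$, and set $q_x=\lambda-\overline K$. Then $\|q_x\psi\|\le3\eta$.

*Detection.* Put $B=b_x\overline K$. For $|t|\le\sqrt R$, the operator $b_x(-t)$ is within $f(R)$ of a contraction on $x(R/4)$. By (8), $\|b_x(-t)\psi\|^2=\langle b_x^2(-t)\rangle\le f(R)$. So (7) gives $\|b_xK(t)\|=\|b_x(-t)K\|\le f(R)$. Averaging over $t$ yields $\|B\|\le f(R)$.

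Next, $\|B\psi\|\le s(\overline K)\le2\eta$, and $B$ is within $R^kf(r)$ of a contraction on $x(R+r)$. By Lemma 3(3),
$$\|BP_{x(R+r)}\|\le\min\{f(R),\ 2\eta+R^kf(r)\}.\tag{9}$$
Choose $r_2=\widetilde O(1)$ with $\|BP_{x(r_2)}\|\le3\eta$. Write $1=P_{x(r_2)}+\sum_{r=0}^{r_2}(P_{x(r-1)}-P_{x(r)})$, where $P_{x(-1)}=1$. The $r$th summand is $P_{x(r-1)}(1-P_{x(r)\setminus x(r-1)})$. Lemma 3(2) therefore gives
$$\|B\Phi\|\le3\eta+\sum_{z\in x(r_2)}\|BP_{x(\operatorname{dist}(x,z)-1)}\|\,u_z(\Phi).$$
By $\|B\|\le f(R)$ and (9), the coefficients sum to at most $f(R)+2\eta|x(r_2)|$. We fix $R$ so that this is at most $1/4$ for small $\eta$. Since $\lambda b_x=b_xq_x+B$,
$$u_x(\Phi)\le2\|q_x\Phi\|+\tfrac12\max_{z\in x(r_2)}u_z(\Phi)+6\eta .$$
Iterating $\lceil\log_2(1/\eta)\rceil$ times proves (6).

Finally, split the sites into $\widetilde O(1)$ classes within which the regions $\Omega$ are disjoint. One copy serves a whole class, because measuring one region does not change the marginal statistics of another. ∎

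### 3.4 Tests and postselection

Weak tests on nested regions can be combined into a test with very small error.

**Lemma 7.** *There is $w=\widetilde O(1)$, depending only on $\eta$, with the following property. For every $Y$ with $|Y|=\widetilde O(1)$, the checks yield a cheap contraction $T_Y$ on $Y(w)$, with normalization one, such that:*

- *(a) $T_Y\psi$ and $T_Y^\dagger\psi$ are within $\widetilde O(\eta)$ of $\psi$.*
- *(b) $\|b_xT_Y\|=\widetilde O(\eta)$ for $x\in Y$.*
- *(c) $u_x(T_Y\Phi)\le\sum_{z\in x(w)}u_z(\Phi)+\widetilde O(\eta)$ for every $x$ and $\Phi$.*
- *(d) If $Y=S(2w)$ and $O$ is a contraction on $S$, then $\|T_YO\psi-\langle O\rangle\psi\|=\widetilde O(\eta)$.*

*Proof.* Enlarge $a$ so that $f(a/2)\le\eta$. Put $t_0=200(2a+1)^k$, $j_0=\lceil\log_2(1/\eta)\rceil$, and
$$G_j=\sum_{y\in Y(2ja)}q_y^2,\qquad S_j=\operatorname{sinc}(t_0G_j),\qquad T_Y=S_1S_2\cdots S_{j_0}.$$
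Thus $T_Y$ is the average of $V=e^{it_1G_1}\cdots e^{it_{j_0}G_{j_0}}$ over uniform $t_j\in[-t_0,t_0]$. Storing the times in binary control registers shows that it is cheap. Every $V$ satisfies $\|V\psi-\psi\|=\widetilde O(\eta)$, which proves (a).

For (b), abbreviate $p_j=p_{Y((2j-1)a)}$. Lemma 3(2) and (6) give
$$\|(1-p_j)\Phi\|^2\le32(2a+1)^k\langle\Phi|G_j|\Phi\rangle+\widetilde O(\eta^2).$$
Since $\|S_jG_jS_j\|\le1/t_0$, it follows that $\|(1-p_j)S_j\|\le1/2$. By Lemma 3(3), $q_yp_{j+1}$ and $b_yp_{j+1}$ have norm $\widetilde O(\eta)$ for $y\in Y(2ja)$. Hence so do $(S_j-1)p_{j+1}$ and $(1-p_j)p_{j+1}$. Therefore
$$(1-p_j)S_j=(1-p_j)S_j(1-p_{j+1})+\widetilde O(\eta).$$
Iterating gives $\|(1-p_1)T_Y\|\le2^{-j_0}+\widetilde O(\eta)$. Since $\|b_xp_1\|=\widetilde O(\eta)$ for $x\in Y$, (b) follows.

For (c), note that $t_0$, $j_0$ and the range of the checks do not depend on $Y$. By the Lieb–Robinson bound there is $w=\widetilde O(1)$, also independent of $Y$, such that $V$ is supported on $Y(w)$ and $V^\dagger b_xV$ is within $\eta$ of a contraction on $x(w/2)$. We take $w\ge a$. The operator $V^\dagger b_xV$ annihilates $\psi$ up to $\widetilde O(\eta)$, so $\|b_xVP_{x(w)}\|=\widetilde O(\eta)$ by Lemma 3(3). Insert $P_{x(w)}+(1-P_{x(w)})$, apply Lemma 3(2), and average over $V$.

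For (d), let $\Phi=T_YO\psi$. We have $u_x(\Phi)=\widetilde O(\eta)$ on $Y$ by (b), and on $Y(2w)\setminus Y$ by (c) and Lemma 3(1). By Lemma 3(1), the remaining $u_x(\Phi)$ sum to $\widetilde O(\eta)$. By Lemma 3(2), the part of $\Phi$ orthogonal to $\psi$ has norm $\widetilde O(\eta)$. By (a), $\langle\psi|\Phi\rangle=\langle O\rangle+\widetilde O(\eta)$. ∎

Part (d) says that, on locally disturbed states, a local test acts as the projector onto $\psi$. This is what amplitude amplification needs.

**Lemma 8 (local postselection).** *Let $O$ be a contraction from the qubits of $S$ to some output qubits, with $|S|=\widetilde O(1)$. Suppose it is block encoded with normalization one by $g$ gates, and that $\lambda=\|O\psi\|\ge1/2$. Then a circuit of $\widetilde O(g)$ gates, acting on $S(3w)$ and fresh ancillas, maps $\psi$ to within $\widetilde O(\eta)$ in norm of $\lambda^{-1}O\psi\otimes|0\cdots0\rangle$.*

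*Proof.* Let $A=OT_{S(2w)}^\dagger$. By Lemma 7(a) and (d),
$$A\psi=O\psi+\widetilde O(\eta),\qquad A^\dagger A\psi=\lambda^2\psi+\widetilde O(\eta).$$
So the component of $\psi$ on singular values of $A$ below $1/3$ has norm $\widetilde O(\eta)$.

Take a polynomial $z\,\Pi(z^2)$ of degree $O(\log(1/\eta))$ that is bounded by one on $[-1,1]$ and is at least $1-\eta^2$ on $[1/3,1]$ [17]. Run the block encoding of $A\,\Pi(A^\dagger A)$ on $\psi$. Its failure branch has norm $\widetilde O(\eta)$. By Markov's polynomial inequality, $\Pi$ and $\Pi'$ are $\widetilde O(1)$ on $[0,1]$. So the success branch is $\Pi(\lambda^2)O\psi+\widetilde O(\eta)=\lambda^{-1}O\psi+\widetilde O(\eta)$. ∎

## 4 Extending maps within a phase

We use a variant of the extending maps of [1,5] in which errors are measured by local excitations.

**Definition 9.** A *move of size $\ell$* is a pair $X\subseteq X'$ in $\mathcal F$ such that $\Delta=X'\setminus X$ has diameter at most $2\ell$. An *extending map* for it, with *margin* $r$ and *error* $\delta$, is a channel $\mathcal W$ on $X'\cap\Delta(r)$ that begins by tracing out $\Delta$ and satisfies
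$$\operatorname{Tr}\big(b_x^2\,\mathcal W(\psi)\big)\le\delta^2\qquad\text{for all }x\in X'(-r).$$

We also regard $\mathcal W$ as a channel from $X$ to $X'$. The margin plays the role of the erased region in [1].

### 4.1 Composing extending maps

**Lemma 10.** *Let $X\subseteq X'$ lie in $\mathcal F$, and let $\Delta=X'\setminus X$ have diameter at most $D$. Let $\ell\le D$ and $r\le2^{-k-3}\ell$. There is an explicit list of $O((D/\ell)^k)$ moves of size $\ell$, arranged in $J\le C_kD/\ell$ parallel layers, where $C_k\ge2^k$ depends only on $k$. In the invertible case $J=2^k$.*

*Extending maps for these moves, with margin $r$ and error $\delta$, compose to a channel $\mathcal W$ from $X$ to $X'$ that acts only inside $\Delta(2Jr)$. If $N\supseteq\Delta(2Jr)$ has $O(D^k)$ sites and $Y=X'(-2Jr)\cap N$, then*
$$\|\mathcal W(\psi_X)_Y-\psi_Y\|_1\le O\big(\sqrt{JD^k}\,\delta\big)+JD^kf(r).\tag{10}$$

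*Proof.* Tile $\mathbb Z^k$ by blocks $\ell v+[0,\ell)^k$, and color each block by $v\bmod2$. In the invertible case, group the blocks by color. In the topological case, group them by the pair $(\sum_iv_i,\text{color})$, in lexicographic order, and keep only the groups that meet $\Delta$. Let $X_j$ be the union of $X$ with the parts of $\Delta$ in the first $j$ groups. Layer $j=0,\dots,J-1$ goes from $Z=X_j(-2jr)$ to $Z'=X_{j+1}(-2jr)$.

We first check that $Z'\setminus Z$ splits into pieces $\Delta_i$, one per block and more than $4r$ apart, such that each $(Z,Z\cup\Delta_i)$ is a move of size $\ell$.

- In the invertible case, $Z'\setminus Z\subseteq(X_{j+1}\setminus X_j)(2jr)$. Blocks of one color are more than $\ell$ apart, and $4(j+1)r\le\ell/2$, so the claim holds.
- In the topological case, the blocks with $\sum_iv_i<t$, together with any set of blocks with $\sum_iv_i=t$, form a staircase. So $X_j$ is a staircase, and it remains one when any pieces of the next group are added. On staircases, $X\mapsto X(-r)$ is just translation by $-(r,\dots,r)$, so the claim holds.

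Now apply layer $j$ to the exact state $\psi$. Let it have $m_j$ moves, and let $\Phi$ purify its output. If $x\in Z'(-r)$ is within distance $2r$ of some $\Delta_i$, then $x\in(Z\cup\Delta_i)(-r)$, and the other maps act outside $x(r)$. Hence $u_x(\Phi)\le\delta+f(r)$. There are $O(m_j\ell^k)$ such sites. By Lemma 3(1), the $u_x(\Phi)$ at the other sites of $Z'(-r)$ sum to at most $m_j\ell^kf(r)$.

By Lemma 3(2), $\Phi\otimes\phi$ is within $O(\sqrt{m_j\ell^k}\,\delta)+D^kf(r)$ of the range of $P_{Z'(-r)}$. Apply Lemma 3(3) to $Z'(-2r)\in\mathcal F$. It shows that the marginal of $\Phi$ on $Z'(-2r)\cap N$ is within a bound of the same form of the marginal of $\psi$.

The region $Z'(-2r)$ is the starting region of the next layer, and all maps act inside $N$. By contractivity of the trace norm, the errors of the layers add. Since $\sum_jm_j\ell^k=O(D^k)$, the Cauchy–Schwarz inequality gives (10). ∎

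### 4.2 Small extending maps

Ref. [5, Section 10] shows that local topological order yields extending maps for commuting Hamiltonians. We give a short proof of the form we need, using interaction algebras [20], and then add the tails. As in [1], the map is found by semidefinite programming.

**Lemma 11.** *Fix $0<\theta\le1$. Every move of size $\ell$ has an extending map with margin $r=\theta\ell$ and error $f(\ell)$. It can be found and compiled in time $e^{O(\ell^k)}$ from an estimate of $\psi_{\Delta(3r)}$ with error $e^{-\ell}$.*

*Proof.* We may assume that $\ell$ is large. Put $d=r/10$, $X_1=X(-3d)$, $X_1'=X'(-3d)$ and $Z=\Delta(5d)$.

*The reference state.* Call $x\in X_1'$ inner if $x(r_0)\subseteq Z$, and outer otherwise. Outer sites lie in $X_1$, because $X_1'\setminus X_1\subseteq\Delta(3d)$. Let $\pi$ be the product of $1-Q_x^0$ over inner sites. Let $\mathcal A$ be the unital $*$-algebra on $Z$ generated by the operator Schmidt factors of the outer $Q_x^0$. It is supported on $X_1(r_0)$, and $\pi$ lies in its commutant $\mathcal A'$ on $Z$.

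Let $c$ be the smallest central projection of $\mathcal A'$ with $c\ge\pi$. On each simple summand of $\mathcal A'$ under $c$, the projection $\pi$ is nonzero. Matrix units therefore give $v_i\in\mathcal A'$ with $\sum_iv_i^\dagger v_i=c$ and $\pi v_i=v_i$. The algebras $\mathcal A$ and $\mathcal A'$ have the same center, so $c$ is supported on $X_1(r_0)$. Since $c\Psi_0=\Psi_0$, condition (1) gives $cP^0_{X_1(2r_0)}=P^0_{X_1(2r_0)}$. The $v_i$ commute with every outer term. Hence the channel with Kraus operators $v_i$ and $1-c$ maps states in the range of $P^0_{X(-2d)}$ to states in the range of $P^0_{X_1'}$.

*The tails.* Conjugate a unitary dilation of this channel by $U$. Localize it to $\Delta(r)$ and take the polar unitary. This costs $f(\ell)$. Define $\mathcal W$ by feeding this unitary the input qubits of $X\cap\Delta(r)$, fresh zero qubits in place of $\Delta(r)\setminus X$, and a fresh copy of the marginal of $\phi$. Keep only the system outputs in $X'$.

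Resetting the system qubits of $\Delta(r)\setminus X$ leaves $\psi\otimes\phi$ within $f(\ell)$ of the range of $P_{X(-2d)}$, by localization of the $Q_x$. So the output is within $f(\ell)$ of the range of $P_{X_1'}$. For $Y=X'(-r/2)\cap\Delta(3r)$, Lemma 3(3) gives
$$\|\mathcal W(\psi)_Y-\psi_Y\|_1\le f(\ell).\tag{11}$$

*Finding the map.* Minimizing the left side of (11) over Choi matrices is a semidefinite program of size $e^{O(\ell^k)}$. With the estimated marginal in place of the true one, it returns a channel that satisfies (11) for a larger $f$. Any such channel has error $f(\ell)$ by Lemma 3(1). Indeed, for $x\in X'(-r)$, either $x(r/2)\subseteq Y$, or the channel acts outside $x(r)$. ∎

### 4.3 Error reduction

Put $\vartheta=1/(42C_k)$.

**Proposition 12.** *Fix $\theta\le\vartheta^2$, and suppose checks of precision $\eta$ are given. Let $\ell\le\ell'=\widetilde O(1)$ with $\theta\ell'\ge w$. Suppose moves of size $\ell$ come with extending maps of margin $\theta\ell$, error $\delta$ and at most $g$ gates, where*
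$$\delta+f(\theta\ell)\le c\,(\ell')^{-k-1}\tag{12}$$
*for a small constant $c$ and the function $f$ of (10). Then for every move of size $\ell'$ one can assemble an extending map with margin $\theta\ell'/\vartheta$, error $\widetilde O(\eta)$ and $\widetilde O(g)$ gates. It uses $\widetilde O(1)$ of the given maps and no further copies.*

*Proof.* Let the move be $X\subseteq X'$, and put $\mu=6C_k\theta\ell'$. Then $3w\le\mu\le\ell'/2$, and the claimed margin is $7\mu$.

*A map with constant error.* Apply Lemma 10 to $X(-\mu)\subseteq X'(-\mu)$. The difference of these sets lies in $\Delta(\mu)$, so we may take $D=3\ell'$, and then $2J\theta\ell\le\mu$. Let $W$ be the isometry obtained by keeping all discarded qubits of the composed channel. It acts inside $\Delta(3\mu)$. In the vector $W\psi$, we count the original qubits of $X'(-\mu)\setminus X(-\mu)$ among the extra registers. By (10) and (12), the marginal of $W\psi$ on $X'(-2\mu)\cap\Delta(6\mu)$ is within $1/2$ of that of $\psi$ in trace norm.

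*Testing the output.* Let $Y=X'(-3\mu)\cap\Delta(5\mu)$ and $O=T_YW$. The test is supported in the region just described. So Lemma 7(a) gives $\|O\psi\|^2\ge1/2-\widetilde O(\eta)\ge1/4$. Moreover,
$$u_x(O\psi)=\widetilde O(\eta)\qquad\text{for all }x\in X'(-7\mu).\tag{13}$$
If $x\in\Delta(5\mu)$, then $x\in Y$, and this is Lemma 7(b). Otherwise every site of $x(w)$ is more than $w$ away from the support of $W$, and (13) follows from Lemma 7(c) and Lemma 3(1).

*Postselection.* The inputs of $O$ lie in $S=X(-\mu)\cap\Delta(6\mu)$. Lemma 8 produces $O\psi/\|O\psi\|$ up to $\widetilde O(\eta)$. It reads only $S(3w)\subseteq X\cap\Delta(7\mu)$; this is why we started from $X(-\mu)$. The new qubits are held in ancillas during amplification and then swapped into their sites. Finally, reset the remaining sites of $\Delta$. These lie outside $X'(-\mu)$, so by Lemma 3(1) the reset changes (13) by at most $f(6\mu)\le\eta$. The resulting channel has the required support, and it ignores the input on $\Delta$. ∎

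## 5 Circuit learning algorithm

We apply error reduction twice, so that brute force is needed only on very small regions.

*Proof of Theorems 1 and 2.* Let $\eta\le\epsilon/\sqrt n$ be a small precision, fixed below. For a sufficiently large constant $C$, set
$$\ell_2=\log^C(1/\eta),\qquad\eta_1=\ell_2^{-k-2},\qquad\ell_1=\log^C(1/\eta_1),\qquad\ell_0=\log^C\ell_1 .$$
Put
$$D=2(L+\ell_2),\qquad X=\{x:\min_ix_i\le0\},\qquad X'=X\cup[1,D]^k.$$
Both sets are staircases, and $X$ contains no site of $\Lambda$. Lemma 10, with size $\ell_2$ and margin $\vartheta\ell_2$, lists the moves that we need. Proposition 12 breaks them into moves of size $\ell_1$, and those into moves of size $\ell_0$. There are $\widetilde O(n)$ moves in all. The algorithm is as follows.

1. Learn checks of precisions $\eta_1$ and $\eta$ by Proposition 6.
2. Estimate the marginals on all cubes of side $O(\ell_0)$ by local Pauli tomography. Use Lemma 11 to find maps of size $\ell_0$, margin $\vartheta^3\ell_0$ and error $f(\ell_0)$.
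3. Apply Proposition 12 at precision $\eta_1$. This gives maps of size $\ell_1$, margin $\vartheta^2\ell_1$ and error $\eta_1\operatorname{polylog}(1/\eta_1)$.
4. Apply Proposition 12 at precision $\eta$. This gives maps of size $\ell_2$, margin $\vartheta\ell_2$ and error $\widetilde O(\eta)$.
5. Output their composition.

For large $C$ and small $\eta$, the hypotheses of Proposition 12 hold both times. In step 3, any of our fast functions of $\ell_0$ is below $\ell_1^{-k-2}$. In step 4, the left side of (12) is at most $\ell_2^{-k-2}\operatorname{polylog}\ell_2$. The conditions involving $w$ hold by the choice of $C$.

*Error.* We have $2J\vartheta\ell_2\le D/2$, and $X'(-D/2)\supseteq\Lambda$. So (10) applies to the whole system. Since $f(\vartheta\ell_2)\le\eta^{10}$, the output is within $\widetilde O(\sqrt{Jn}\,\eta)$ of $\psi$. In the invertible case $J=2^k$, and it suffices to take $\eta^{-2}=\widetilde O(n/\epsilon^2)$. In the topological case $J=O(L)$, and it suffices to take $\eta^{-2}=\widetilde O(Ln/\epsilon^2)$.

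*Cost.* The length $\ell_0$ is polynomial in $\log\log\log(1/\eta)$, so $e^{O(\ell_0^k)}=O(\log(1/\eta))$. Thus step 2 takes $\widetilde O(1)$ copies and time $\widetilde O(n)$. Step 1 dominates, with $\widetilde O(\eta^{-2})$ copies and time $\widetilde O(n\eta^{-2})$.

Each final map has $\widetilde O(1)$ gates in a region of diameter $\widetilde O(1)$. Routing with swaps makes it geometrically local at polylogarithmic cost. Maps in the same layer run in parallel. The circuit therefore has $\widetilde O(n)$ gates and depth $\widetilde O(J)$. ∎

## 6 Discussion

For the phases considered here, polynomial-time learnability holds at every gapped finite-range point of the phase. Assumption (P) is used only to show that rough local maps exist and to count excitations. The learner never reconstructs $U$ or a gapped path. The constants and the powers of logarithms are large, and we have not tried to optimize them.

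Several questions remain open. The copy bound in Theorem 2 exceeds the lower bound by a factor $L$, because we add the errors of different layers linearly. We do not know whether nonadaptive local measurements suffice for polynomial time. Degenerate ground spaces, an open problem of [1], are not covered. Neither are non-invertible phases with no commuting reference state in the sense of (P).

## Appendix A. Quantum double models

Let $G$ be a finite group and $k\ge2$. Place $\mathbb C[G]$, encoded in qubits, on each edge of the grid $\Lambda$, and assign each edge to its lower endpoint. The quantum double model [21] imposes flatness on every plaquette and gauge invariance at every vertex. We verify (1).

Let $X$ be a cube or a staircase, and let $V=X(1)\cap\Lambda$. The subcomplex spanned by $V$ is star-shaped, and $\Lambda\setminus V$ is connected or empty. Every plaquette contains zero or two edges leaving $V$. For a suitable constant $r_0$, the projector $P=P^0_{X(r_0)}$ imposes every constraint that touches $V$. It suffices to show that $POP\propto P$ for matrix units $O=|\alpha\rangle\langle\alpha'|$ on the edges inside $V$.

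We have $POP=0$ unless $\alpha$ and $\alpha'$ are flat. In that case both are gauge transforms of the trivial configuration $\mathbf 1$. Since $P$ absorbs gauge transformations on $V$,
$$POP=P\Big(|\mathbf 1\rangle\langle\mathbf 1|\otimes\bigotimes_eL_{g_e}\Big)P,$$
where $e$ runs over the edges leaving $V$, oriented outward, and $L_g$ is left multiplication. By flatness, this vanishes unless $g_e=g_{e'}$ whenever $e$ and $e'$ share a plaquette.

Sharing plaquettes links all edges that leave $V$ into a single class. Indeed, each class meets every plaquette an even number of times, so it is the edge boundary of a set of vertices. Because $V$ and its complement are connected, that set is one of the two. Thus all $g_e$ are equal, and they can be absorbed as a constant gauge transformation on $V$.

Finally, $P|\alpha\rangle\langle\alpha|P$ is the same operator for every flat $\alpha$, and these operators sum to $P$. So $P|\mathbf 1\rangle\langle\mathbf 1|P\propto P$. This proves (1). The case $X=\mathbb Z^k$ gives uniqueness of the ground state.

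## Appendix B. Lower bounds

Both arguments are standard. Let $\epsilon\le1/100$.

*At least $\Omega(n/\epsilon^2)$ copies are needed.* Consider $\bigotimes_x(\cos\tau|0\rangle\pm\sin\tau|1\rangle)$ with uniformly random signs and $\tau=10\epsilon/\sqrt n$. These states satisfy the hypotheses of both theorems. Two of them that differ in more than $n/10$ signs have trace distance at least $(1-e^{-40\epsilon^2})^{1/2}>2\epsilon$. So a successful learner recovers at least nine tenths of the signs. By Helstrom's bound, with $M$ copies each sign is guessed wrongly with probability at least $\frac12(1-2\tau\sqrt M)$. Hence $M=\Omega(\tau^{-2})$.

*Assumption (G) cannot be dropped for $k\ge2$.* Take a cube of side $d=\lfloor\ln(1/\epsilon)\rfloor\le L$, with one qubit per site. It carries $\exp(\Omega(2^{d^k}))$ unit vectors $\chi\perp|0\cdots0\rangle$ with pairwise overlaps at most $1/2$. Let $U_\chi$ rotate $|0\cdots0\rangle$ towards $\chi$ by the angle $10\epsilon$. It is supported on the cube and is within $10\epsilon\le10e^{-d}$ of the identity. So it is quasi-local with $f(r)=40e^{-r}$.

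The states $U_\chi|0\cdots0\rangle$ are pairwise more than $2\epsilon$ apart, and each copy carries at most $d^k$ bits about $\chi$. The Holevo and Fano inequalities give $M=\Omega(2^{d^k}/d^k)$. For $\epsilon=1/n$ this is superpolynomial in $n$.
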